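# Optimal complexity of finding second-order stationary points under a Łojasiewicz condition on the constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many evaluations of a nonconvex problem $\min\{f(x):c(x)=0\}$ with $m$ constraints are needed to find an $\epsilon$-approximate first- or second-order stationary point. We assume that $f$ is bounded below, and that $f$, $c$ and their first two derivatives are Lipschitz continuous. We also assume that $\|\nabla c(x)c(x)\|\ge\nu\|c(x)\|^{1+\alpha}$ whenever $\|c(x)\|\le C$, for some $\alpha\in[0,1)$, and that the initial violation is at most $C/2$. No rank condition is imposed on the Jacobian.

We propose a cubic-regularized smoothed penalty method that uses inexact derivatives of $f$, no values of $f$, and no knowledge of $\alpha$ or $\nu$. It finds first- and second-order points in $\mathcal O(\epsilon^{-(3+\bar\alpha)/2})$ and $\mathcal O(\epsilon^{-3/2-2\bar\alpha})$ iterations, respectively. Here $\bar\alpha=0$ if $\alpha<1/2$, $\bar\alpha=1/2$ if $m=1$ and $1/2\le\alpha<2/3$, and $\bar\alpha=\alpha$ otherwise. For $\alpha=0$ this improves Wang's bounds $\mathcal O(\epsilon^{-3})$ and $\mathcal O(\epsilon^{-4.5})$ to $\mathcal O(\epsilon^{-3/2})$. For every $m$ and $\alpha$ we prove matching lower bounds, valid in high dimension for all randomized algorithms that access $f$ and $c$ through local evaluations. The optimal exponent is therefore discontinuous in $\alpha$. For second-order points it jumps from $3/2$ to $5/2$ at $\alpha=1/2$, and for a single constraint it jumps again, to $17/6$, at $\alpha=2/3$.

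**Keywords:** Constrained optimization, cubic regularization, inexactness, second-order stationarity, Łojasiewicz inequality, lower bounds, complexity

**Mathematics Subject Classification 2020:** 65K05, 90C30, 90C60

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n}\ f(x)\quad\text{s.t.}\quad c(x)=0,\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have Lipschitz continuous second derivatives and may be nonconvex. Without constraints, cubic regularization finds a point with gradient norm at most $\epsilon$ and curvature at least $-\sqrt\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations [13], and this order is optimal [5]. With constraints, the known bounds depend strongly on the regularity assumed for $c$.

Most results on second-order stationarity require a uniform linear independence constraint qualification (LICQ). Under conditions of this kind, Xie and Wright [17] analyze a proximal augmented Lagrangian method. He, Lu and Pong [10] reduce its iteration bound to $\tilde{\mathcal O}(\epsilon^{-7/2})$, and they obtain $\tilde{\mathcal O}(\epsilon^{-11/2})$ without LICQ when a nearly feasible point is known. Goyens, Eftekhari and Boumal [8] reach $\mathcal O(\epsilon^{-2})$ with Fletcher's merit function. Recently Dimou and O'Neill [7] attained the unconstrained order $\mathcal O(\epsilon^{-3/2})$ under LICQ, using exact function values and derivatives. Pei et al. [14] give a related bound for Jacobians of full row rank.

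A weaker requirement is the inequality $\|\nabla c(x)c(x)\|\ge\nu\|c(x)\|$, which permits redundant constraints. Under this condition Wang [16] proposed the inexact cubic-regularized primal-dual method ICPD, which needs no objective values and tolerates errors in the derivatives of $f$. Its iteration complexity is $\mathcal O(\epsilon^{-3})$ for first-order points and $\mathcal O(\epsilon^{-4.5})$ for second-order points [16, Theorem 3.2]. Goyens and Grapiglia [9] assume the inequality only where the violation is small, and obtain $\tilde{\mathcal O}(\epsilon^{-2})$ for first-order points. Other first-order results include the two-phase method of Birgin et al. [4] and the exact penalty approach of Nabou and Necoara [12]. With second derivatives and a regularity condition, the latter reduces the KKT residual at the rate $k^{-2/3}$.

The inequality used in [9, 16] is the case $\alpha=0$ of the Łojasiewicz condition

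$$\|\nabla c(x)c(x)\|\ge\nu\|c(x)\|^{1+\alpha}\quad\text{for all }x\in\mathcal X:=\{x:\|c(x)\|\le C\}.\tag{1.2}$$

Singular constraints can require $\alpha>0$. For example, $c(x)=x_1x_2$ requires $\alpha\ge1/2$. We ask what the optimal complexity is for each $\alpha\in[0,1)$. To our knowledge the published bounds do not settle this for second-order points even when $\alpha=0$, and no lower bound that depends on $\alpha$ is available for second-order methods.

### 1.1 Contributions

We assume that $f$ is bounded below, that $f$, $c$ and their first two derivatives are Lipschitz continuous, that (1.2) holds, and that the initial violation is at most $C/2$. Define

$$\bar\alpha:=\begin{cases}0,&0\le\alpha<\frac12,\\ \frac12,&\frac12\le\alpha<\frac23\text{ and }m=1,\\ \alpha,&\text{otherwise,}\end{cases}\qquad e_1(\alpha):=\frac{3+\alpha}2,\qquad e_2(\alpha):=\frac32+2\alpha.\tag{1.3}$$

- We propose an inexact cubic-regularized smoothed penalty method, ICSP. It finds an approximate stationary point of order $r\in\{1,2\}$ in $\mathcal O(\epsilon^{-e_r(\bar\alpha)})$ iterations (Theorem 3.1). It needs a Lipschitz constant, but not $\alpha$, $\nu$ or $C$. Under the regularity assumption of [16], both bounds are $\mathcal O(\epsilon^{-3/2})$ (Corollary 3.1).
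- We prove that, in sufficiently high dimension, every randomized algorithm needs $\Omega(\epsilon^{-e_r(\bar\alpha)})$ evaluations of $(f,c)$ and their derivatives (Theorem 4.1). This holds for every $m$ and $\alpha$, and the constants of the hard problems do not depend on $\epsilon$. Table 1 lists the resulting optimal orders.
- The subproblem of ICSP is more involved than that of ICPD, because it contains a quadratic model of $c$. We solve it by explicit gradient and negative curvature steps that use no further evaluations (Theorem 5.1). For $\alpha<1/2$ a whole run takes $\mathcal O(\epsilon^{-3})$ such steps for first-order points and $\mathcal O(\epsilon^{-7/2})$ for second-order points.

| Number of constraints | Exponent in (1.2) | First-order | Second-order |
|---|---|---|---|
| $m\ge1$ | $0\le\alpha<1/2$ | $\Theta(\epsilon^{-3/2})$ | $\Theta(\epsilon^{-3/2})$ |
| $m=1$ | $1/2\le\alpha<2/3$ | $\Theta(\epsilon^{-7/4})$ | $\Theta(\epsilon^{-5/2})$ |
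| $m=1$ | $2/3\le\alpha<1$ | $\Theta(\epsilon^{-(3+\alpha)/2})$ | $\Theta(\epsilon^{-3/2-2\alpha})$ |
| $m\ge2$ | $1/2\le\alpha<1$ | $\Theta(\epsilon^{-(3+\alpha)/2})$ | $\Theta(\epsilon^{-3/2-2\alpha})$ |

Table 1: Optimal dimension-free evaluation complexity under Assumptions 1 and 2.

Several ingredients come from earlier work. Placing a Taylor model inside a Lipschitz outer function is the approach of [6, 12]. The form of our inexactness condition, and the stopping test on two consecutive steps, are taken from [16]. The flat parts of Table 1 arise because smoothness improves certain exponents in (1.2). Local results of this type are known for Hölder metric subregularity [1], for minimizers [15, Appendix B], and for analytic functionals [2]. We need versions with uniform constants, and we prove them here. The lower bounds use the chain functions and random rotations of [3, 5]. Their new elements are a chain with two scales and its embedding into constraints that satisfy (1.2) on all of $\mathcal X$.

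### 1.2 Notations and preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean norm and the operator norms it induces. The matrix $\nabla c(x)$ has columns $\nabla c_i(x)$, and $a_+:=\max\{a,0\}$. We use the same stationarity notions as [16].

**Definition 1.1.** A point $x$ is an $\epsilon$-approximate first-order stationary point ($\epsilon$-FSP) of (1.1) if, for some $\lambda\in\mathbb R^m$,

$$\|\nabla f(x)+\nabla c(x)\lambda\|\le\epsilon,\qquad\|c(x)\|\le\epsilon.$$

It is an $\epsilon$-approximate second-order stationary point ($\epsilon$-SSP) if the same $\lambda$ also satisfies

$$d^T\Big(\nabla^2f(x)+\sum_{i=1}^m\lambda_i\nabla^2c_i(x)\Big)d\ge-\sqrt\epsilon\,\|d\|^2\quad\text{for all }d\in\mathrm{Null}(\nabla c(x)^T).\tag{1.4}$$

Throughout, $r=1$ means that an $\epsilon$-FSP is sought, and $r=2$ means that an $\epsilon$-SSP is sought.

### 1.3 Organization

Section 2 describes ICSP, and Section 3 bounds its iteration complexity. Section 4 proves the lower bounds. Section 5 treats the subproblems, and Section 6 concludes.

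## 2 Algorithm framework

For $\epsilon\in(0,1]$ and $\beta\ge1$, define

$$\Psi(v):=\sqrt{\|v\|^2+\epsilon^2}-\epsilon,\qquad\mathcal P_\beta(x):=f(x)+\beta\Psi(c(x)).$$

Direct calculation gives

$$(\|v\|-\epsilon)_+\le\Psi(v)\le\|v\|,\qquad\|\nabla\Psi(v)\|\le1,\qquad0\preceq\nabla^2\Psi(v)\preceq\epsilon^{-1}\mathbf I_m.\tag{2.1}$$

ICPD expands the whole augmented Lagrangian, so its regularization parameter grows with a quadratic penalty parameter. We expand only $f$ and $c$. Since $\Psi$ is 1-Lipschitz, the regularization then needs only to be proportional to $\beta$, which plays the role of a bound on the multiplier.

Let $g_k$ and the symmetric matrix $H_k$ approximate $\nabla f(x_k)$ and $\nabla^2f(x_k)$. Let $\tilde c_k(s)$ be the second-order Taylor polynomial of $c(x_k+s)$ at $s=0$. The subproblem at $x_k$ is

$$\min_{s\in\mathbb R^n}\ q_k(s):=\langle g_k,s\rangle+\frac12\langle s,H_ks\rangle+\beta\Psi(\tilde c_k(s))+\frac\sigma6\|s\|^3.\tag{2.2}$$

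With the constant $L\ge1$ of Assumption 1 below, we set

$$\sigma:=30L\beta,\qquad\rho:=\begin{cases}\sqrt{\epsilon/(2\sigma)},&r=1,\\ \sqrt\epsilon/(3\sigma),&r=2.\end{cases}\tag{2.3}$$

In both cases $\rho\le1$ and $L\beta\rho^2\le\epsilon/60$. We associate with a step $s$ the multiplier and the matrix

$$\lambda_k(s):=\beta\nabla\Psi(\tilde c_k(s)),$$

$$M_k(s):=H_k+\sum_{i=1}^m\lambda_k(s)_i\nabla^2c_i(x_k)+\frac\beta\epsilon\nabla\tilde c_k(s)\nabla\tilde c_k(s)^T+\sigma\|s\|\mathbf I_n.$$

Then $\|\lambda_k(s)\|\le\beta$ and

$$\nabla q_k(s)=g_k+H_ks+\nabla\tilde c_k(s)\lambda_k(s)+\frac\sigma2\|s\|s.\tag{2.4}$$

**Condition A.** The step $s_k$ satisfies $q_k(s_k)\le q_k(0)$ and $\|\nabla q_k(s_k)\|\le\epsilon/2$. If $r=2$, it also satisfies $M_k(s_k)\succeq-\frac12\sqrt\epsilon\,\mathbf I_n$.

**Condition B.** With $\rho_k:=\max\{\|s_{k-1}\|,\rho\}$, the approximations satisfy

$$\|g_k-\nabla f(x_k)\|\le\beta\rho_k^2,\qquad\|H_k-\nabla^2f(x_k)\|\le\beta\rho_k.$$

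Condition A does not ask for a global minimizer of (2.2). Section 5 shows how to satisfy it.

**Algorithm 2.1 (ICSP)**

**Input:** $\bar x_0\in\mathbb R^n$, $\epsilon\in(0,1]$, $L\ge1$, $r\in\{1,2\}$.

For each stage $j=0,1,\ldots$:

1. Set $\beta=\beta_j:=2^j$, and define $\sigma$ and $\rho$ by (2.3). Set $x_1:=\bar x_j$ and $s_0:=0$.
2. For $k=1,2,\ldots$, perform the following iteration.
   - Evaluate $c$ and its first two derivatives at $x_k$, and generate $g_k,H_k$ satisfying Condition B.
   - Compute $s_k$ satisfying Condition A, and set $x_{k+1}:=x_k+s_k$.
   - If $\max\{\|s_k\|,\|s_{k-1}\|\}\le\rho$, set $\hat x_j:=x_{k+1}$ and $\hat\lambda_j:=\lambda_k(s_k)$, and go to Step 3.
3. If $\|c(\hat x_j)\|\le\epsilon$, return $(\hat x_j,\hat\lambda_j)$.
4. Let $\bar x_{j+1}$ be whichever of $\bar x_j$ and $\hat x_j$ has the smaller value of $\|c\|$.

## 3 Iteration complexity

We count the iterations of Step 2, summed over all stages. Each iteration evaluates the problem at one point, and each stage needs one additional value of $c$. The evaluation complexity therefore has the same order.

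**Assumption 1.** There is $L\ge1$ with the following property. For $\varphi=f$, and for $\varphi=\langle u,c\rangle$ with any unit vector $u$, the function $\varphi$ is twice continuously differentiable and

$$\|\nabla\varphi(x)\|\le L,\qquad\|\nabla^2\varphi(x)\|\le L,\qquad\|\nabla^2\varphi(x)-\nabla^2\varphi(y)\|\le L\|x-y\|\qquad\text{for all }x,y.$$

Moreover, $f\ge f_{low}$ on $\mathbb R^n$ and $f(\bar x_0)-f_{low}\le\Delta$.

**Assumption 2.** Condition (1.2) holds with $\nu,C>0$ and $\alpha\in[0,1)$, and $\|c(\bar x_0)\|\le C/2$.

Up to the names of the constants, Assumption 1 is Assumptions 1 and 2 of [16]. It implies

$$\|c(x_k+s)-\tilde c_k(s)\|\le\frac L6\|s\|^3,\qquad\|\nabla c(x_k+s)-\nabla\tilde c_k(s)\|\le\frac L2\|s\|^2.\tag{3.1}$$

We first show that smoothness improves the exponent in (1.2) from $\alpha$ to $\bar\alpha$.

**Lemma 3.1.** *Under Assumptions 1 and 2 with $\alpha<1/2$, there is $\bar\nu>0$, depending only on $L,\nu,C,\alpha$, such that $\|\nabla c(x)c(x)\|\ge\bar\nu\|c(x)\|$ on $\mathcal X$.*

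*Proof.* Let $\mathcal F:=\{x:c(x)=0\}$. We begin with a standard error bound argument (see, e.g., [11]). Fix $x\in\mathcal X$, and let $y$ minimize the coercive function $\|c(y)\|^{1-\alpha}+\frac\nu2\|y-x\|$. Comparison with $x$ gives $y\in\mathcal X$. If $c(y)\ne0$, then (1.2) shows that the first term has a gradient of norm at least $(1-\alpha)\nu>\nu/2$ at $y$, which contradicts minimality. Hence $y\in\mathcal F$, and

$$\frac\nu2\operatorname{dist}(x,\mathcal F)\le\|c(x)\|^{1-\alpha}\quad\text{for all }x\in\mathcal X.\tag{3.2}$$

Let $p\in\mathcal F$ and $J:=\nabla c(p)^T$, so that $\|c(p+w)-Jw\|\le\frac L2\|w\|^2$ for all $w$. Write a positive singular value of $J$ as $4L\theta$, and let $v$ be a corresponding unit right singular vector. Then $\|c(p+\theta v)\|\le5L\theta^2$. If $p+w$ is a feasible point nearest to $p+\theta v$, then $\|w\|\le2\theta$. It follows that

$$4L\theta|\langle v,w\rangle|\le\|Jw\|\le2L\theta^2,$$

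and so $\operatorname{dist}(p+\theta v,\mathcal F)=\|\theta v-w\|\ge\theta/2$. By (3.2), either $5L\theta^2>C$ or $\nu\theta/4\le(5L\theta^2)^{1-\alpha}$. Since $2(1-\alpha)>1$, each alternative bounds $\theta$ from below. Thus all positive singular values of $J$ are at least some $\varsigma=\varsigma(L,\nu,C,\alpha)>0$.

Now let $x\in\mathcal X\setminus\mathcal F$, let $p$ be a feasible point nearest to $x$, and put $D:=\|x-p\|$. For $v\in\mathrm{Null}(J)$, (3.2) gives

$$\operatorname{dist}(p+\theta v,\mathcal F)=\mathcal O(|\theta|^{2-2\alpha})=o(|\theta|)\quad\text{as }\theta\to0.$$

Since $p$ is nearest to $x$, this forces $\langle x-p,v\rangle=0$. Therefore $\|J(x-p)\|\ge\varsigma D$ and $\|c(x)\|\ge\varsigma D-\frac L2D^2$. Expanding $c$ at $x$ also gives $\|\nabla c(x)^T(x-p)-c(x)\|\le\frac L2D^2$. Hence

$$D\|\nabla c(x)c(x)\|\ge\langle\nabla c(x)^T(x-p),c(x)\rangle\ge\|c(x)\|\Big(\|c(x)\|-\frac L2D^2\Big)\ge D(\varsigma-LD)\|c(x)\|.$$

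If $D\le\varsigma/(2L)$, the claim holds with the constant $\varsigma/2$. Otherwise (3.2) gives $\|c(x)\|^{1-\alpha}\ge\nu\varsigma/(4L)$, and the claim follows directly from (1.2). □

**Lemma 3.2.** *Under Assumptions 1 and 2 with $m=1$ and $1/2\le\alpha<2/3$, there is $\bar\nu>0$, depending only on $L,\nu,C,\alpha$, such that $\|\nabla c(x)\|\ge\bar\nu|c(x)|^{1/2}$ on $\mathcal X$.*

*Proof.* Here (1.2) says that $\|\nabla c\|\ge\nu|c|^\alpha$ on $\mathcal X$. Since $3\alpha<2$, we can choose $\theta_0\in(0,1]$ such that $L\theta_0\le C/2$ and $\nu(L\theta^3/12)^\alpha>3L\theta^2$ for all $\theta\in(0,\theta_0]$. Then

$$y\in\mathcal X,\quad0<\theta\le\theta_0,\quad\|\nabla c(y)\|\le3L\theta^2\quad\Longrightarrow\quad|c(y)|<L\theta^3/12.\tag{3.3}$$

Take $x\in\mathcal X$, and write $g:=\nabla c(x)$ and $H:=\nabla^2c(x)$. If $g=0$, then $c(x)=0$. If $\|g\|>L\theta_0^2/2$, the claim follows from $|c(x)|\le C$. So assume that $0<\|g\|\le L\theta_0^2/2$. By (3.3) we have $|c(x)|\le C/2$, so the closed ball of radius $\theta_0$ about $x$ lies in $\mathcal X$.

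Put $\theta_1:=\sqrt{\|g\|/L}$. Let $\theta\in[\theta_1,\theta_0]$, and let $v$ be a unit vector with $\|Hv\|\le L\theta$. At the three points $x$ and $x\pm\theta v$, the gradient has norm at most $\|g\|+\frac32L\theta^2\le3L\theta^2$. Thus $|c|<L\theta^3/12$ at all three points. The second and first central differences of $c$ approximate $\theta^2\langle v,Hv\rangle$ and $2\theta\langle g,v\rangle$, each with error at most $L\theta^3/3$. Consequently

$$|\langle v,Hv\rangle|\le\frac23L\theta,\qquad|\langle g,v\rangle|\le\frac14L\theta^2.$$

The first inequality shows that $H$ has no eigenvalue with modulus in $[L\theta_1,L\theta_0]$. Let $V$ be the span of the eigenvectors whose eigenvalues have modulus below $L\theta_1$. The second inequality, with $\theta=\theta_1$, shows that the projection $g_V$ of $g$ onto $V$ satisfies $\|g_V\|\le\|g\|/4$.

Let $d\in V^\perp$ solve $Hd=-(g-g_V)$. Then $\|d\|\le\|g\|/(L\theta_0)\le\theta_0/2$, so $x+d\in\mathcal X$. Moreover,

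$$\|\nabla c(x+d)\|\le\frac{\|g\|}4+\frac L2\|d\|^2\le\frac{\|g\|}2,\qquad|c(x+d)-c(x)|\le\|g\|\|d\|+\frac L2\|d\|^2\le\frac{2\|g\|^2}{L\theta_0^2}.$$

Repeat this step, stopping if the gradient vanishes. The gradients tend to zero, and hence so do the values of $c$. Summing the changes in $c$ gives $|c(x)|\le3\|g\|^2/(L\theta_0^2)$. □

In the remaining cases we set $\bar\nu:=\nu$. Then, for every $m$ and $\alpha$,

$$\|\nabla c(x)c(x)\|\ge\bar\nu\|c(x)\|^{1+\bar\alpha}\quad\text{for all }x\in\mathcal X.\tag{3.4}$$

The next two lemmas describe a single stage. Put

$$\delta_k:=q_k(0)-q_k(s_k)\ge0,\qquad\Delta_j:=\mathcal P_{\beta_j}(\bar x_j)-f_{low}+\tfrac14\,2^{-j/2}.$$

**Lemma 3.3.** *Under Assumption 1 and Conditions A and B, stage $j$ ends after a finite number $K_j$ of iterations, and*

$$\mathcal P_{\beta_j}(\hat x_j)-f_{low}+\sum_{k=1}^{K_j}\delta_k+\frac12L\beta_j\rho^3K_j\le\Delta_j.\tag{3.5}$$

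*Proof.* Taylor's theorem, (2.1), (3.1) and Condition B give

$$\mathcal P_\beta(x_{k+1})-\mathcal P_\beta(x_k)\le-\delta_k-\frac\sigma6\|s_k\|^3+\frac{L(1+\beta)}6\|s_k\|^3+\beta\rho_k^2\|s_k\|+\frac\beta2\rho_k\|s_k\|^2.$$

By Young's inequality, the last three terms sum to at most $L\beta(\|s_k\|^3+\rho_k^3)$. Since $\sigma/6=5L\beta$ and $\rho_k^3\le\|s_{k-1}\|^3+\rho^3$, we obtain

$$\mathcal P_\beta(x_{k+1})+\delta_k\le\mathcal P_\beta(x_k)-L\beta\big(4\|s_k\|^3-\|s_{k-1}\|^3-\rho^3\big).$$

Suppose that the stage performs at least $K$ iterations. Then $\|s_k\|^3+\|s_{k-1}\|^3>\rho^3$ for all $k<K$, so $2\sum_{k=1}^K\|s_k\|^3\ge(K-1)\rho^3$. Summing over $k\le K$ and using $s_0=0$ yields

$$\mathcal P_\beta(x_{K+1})+\sum_{k=1}^K\delta_k+\frac12L\beta\rho^3(K-3)\le\mathcal P_\beta(\bar x_j).$$

As $\mathcal P_\beta\ge f_{low}$, this bounds $K$. Finally, $\frac32L\beta\rho^3\le\frac\sigma{20}(2\sigma)^{-3/2}\le\frac14\,2^{-j/2}$, which gives (3.5). □

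**Lemma 3.4.** *Under Assumption 1 and Conditions A and B, we have $\|\nabla f(\hat x_j)+\nabla c(\hat x_j)\hat\lambda_j\|\le\epsilon$. If $r=2$, the pair $(\hat x_j,\hat\lambda_j)$ also satisfies (1.4). If $\|c(\hat x_j)\|>\epsilon$, then*

$$\beta_j\|\nabla c(\hat x_j)c(\hat x_j)\|\le5L\|c(\hat x_j)\|.\tag{3.6}$$

*Proof.* Let $k=K_j$, and write $x=\hat x_j$, $s=s_k$ and $\lambda=\hat\lambda_j$. The stopping test gives $\|s\|\le\rho$ and $\rho_k=\rho$. By (2.4) and (3.1),

$$\begin{aligned}\|\nabla f(x)+\nabla c(x)\lambda\|&\le\|\nabla q_k(s)\|+\frac\sigma2\rho^2+\|\nabla f(x)-g_k-H_ks\|+\beta\|\nabla c(x)-\nabla\tilde c_k(s)\|\\&\le\frac\epsilon2+\Big(15L\beta+\frac L2+2\beta+\frac{L\beta}2\Big)\rho^2\le\frac\epsilon2+18L\beta\rho^2\le\epsilon.\end{aligned}$$

Let $r=2$, and let $d$ be a unit vector with $\nabla c(x)^Td=0$. By (3.1),

$$\frac\beta\epsilon\|\nabla\tilde c_k(s)^Td\|^2\le\frac{\beta L^2\rho^4}{4\epsilon}\le L\beta\rho.$$

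We also have $\|\nabla^2f(x)-H_k\|\le2L\beta\rho$ and $\|\sum_i\lambda_i(\nabla^2c_i(x)-\nabla^2c_i(x_k))\|\le L\beta\rho$. The left side of (1.4) is therefore at least

$$d^TM_k(s)d-\sigma\rho-4L\beta\rho\ge-\frac{\sqrt\epsilon}2-\frac{34}{90}\sqrt\epsilon\ge-\sqrt\epsilon.$$

Finally, put $\lambda':=\beta\nabla\Psi(c(x))=\beta c(x)/\sqrt{\|c(x)\|^2+\epsilon^2}$. By (2.1) and (3.1), $\|\lambda'-\lambda\|\le L\beta\rho^3/(6\epsilon)\le1$. Hence

$$\|\nabla c(x)\lambda'\|\le\|\nabla f(x)\|+\epsilon+L\le3L.$$

If $\|c(x)\|>\epsilon$, then $\sqrt{\|c(x)\|^2+\epsilon^2}\le\sqrt2\,\|c(x)\|$, and (3.6) follows. □

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 and Conditions A and B hold, and let $0<\epsilon\le\min\{1,C/4\}$.*

*(i) With $r=1$, ICSP returns an $\epsilon$-FSP within $\mathcal O(\epsilon^{-(3+\bar\alpha)/2})$ iterations.*

*(ii) With $r=2$, ICSP returns an $\epsilon$-SSP within $\mathcal O(\epsilon^{-3/2-2\bar\alpha})$ iterations.*

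*In both cases every stage satisfies $\beta_j=\mathcal O(\epsilon^{-\bar\alpha})$ and $\Delta_j=\mathcal O(1)$. The hidden constants depend only on $L,\Delta,\nu,C,\alpha$.*

*Proof.* By Lemma 3.4, a returned point has the required properties. It remains to count iterations.

Lemma 3.3 gives $\mathcal P_{\beta_j}(\bar x_{j+1})-f_{low}\le\Delta_j$ for either choice in Step 4. Doubling $\beta_j$ adds at most $\beta_j\|c(\bar x_{j+1})\|$ to this value. Since $\frac14\sum_j2^{-j/2}\le1$ and the numbers $\|c(\bar x_i)\|$ are nonincreasing, induction gives

$$\Delta_j\le\Delta+1+\|c(\bar x_0)\|+\sum_{i<j}\beta_i\|c(\bar x_{i+1})\|\le\Delta+1+\beta_j\|c(\bar x_0)\|.\tag{3.7}$$

Put $\hat\beta:=\max\{1,4(\Delta+1)/C\}$. If $\beta_j\ge\hat\beta$, then (2.1), (3.5) and (3.7) give

$$\|c(\hat x_j)\|\le\epsilon+\frac{\Delta_j}{\beta_j}\le\frac C4+\frac C4+\frac C2,$$

so $\hat x_j\in\mathcal X$. If the algorithm does not stop at such a stage, then (3.4) and (3.6) imply

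$$\epsilon^{\bar\alpha}\le\|c(\hat x_j)\|^{\bar\alpha}\le\frac{5L}{\bar\nu\beta_j}.\tag{3.8}$$

Hence there is a last stage $J$, and $\beta_J\le2\max\{\hat\beta,\,5L\bar\nu^{-1}\epsilon^{-\bar\alpha}\}$.

Next we bound $\Delta_j$. If $\bar\alpha=0$, then $\beta_J=\mathcal O(1)$, and (3.7) gives $\Delta_j=\mathcal O(1)$. Let $\bar\alpha>0$, and consider the sum in (3.7). The terms with $\beta_i<\hat\beta$ contribute at most $\hat\beta C$. For each other term, (3.8) gives

$$\beta_i\|c(\bar x_{i+1})\|\le\beta_i\|c(\hat x_i)\|\le(5L/\bar\nu)^{1/\bar\alpha}\,2^{-i(1/\bar\alpha-1)}.$$

This is summable because $\bar\alpha<1$. Thus $\Delta_j=\mathcal O(1)$ in this case too.

By (3.5) and (2.3),

$$K_j\le\frac{2\Delta_j}{L\beta_j\rho^3}=\begin{cases}\mathcal O(\beta_j^{1/2}\epsilon^{-3/2}),&r=1,\\ \mathcal O(\beta_j^{2}\epsilon^{-3/2}),&r=2.\end{cases}\tag{3.9}$$

These bounds grow geometrically in $j$, so their sum has the order of the term with $j=J$. Substituting $\beta_J=\mathcal O(\epsilon^{-\bar\alpha})$ proves (i) and (ii). □

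In [16] the regularity condition is imposed on a set containing the iterates, rather than on $\{x:\|c(x)\|\le C\}$. That setting is covered as well.

**Corollary 3.1.** *Suppose that Assumption 1 and Conditions A and B hold, and that $\|\nabla c(x)c(x)\|\ge\nu\|c(x)\|$ at the iterates of ICSP. Then, for $r\in\{1,2\}$ and $\epsilon\in(0,1]$, ICSP returns the required point within $\mathcal O(\epsilon^{-3/2})$ iterations. The hidden constant depends only on $L,\Delta,\nu$ and $\|c(\bar x_0)\|$.*

*Proof.* By (3.6), $\beta_j\le5L/\nu$ at every stage that is not the last. Now apply (3.7) and (3.9), whose derivations do not use Assumption 2. □

**Remark 3.1.** (a) If $\alpha<1/2$, the penalty parameter stays bounded. Condition B then holds whenever the errors in the gradient and the Hessian of $f$ are sufficiently small constant multiples of $\epsilon$ and $\sqrt\epsilon$, respectively.

(b) Table 2 compares Theorem 3.1 with the closest earlier bounds. The methods differ in their subproblems and in their remaining assumptions.

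| Method | Regularity of $c$ | Values of $f$ | $\epsilon$-FSP | $\epsilon$-SSP |
|---|---|---|---|---|
| Newton-CG AL [10] | generalized LICQ | used | – | $\tilde{\mathcal O}(\epsilon^{-7/2})$ |
| Sequential cubic [7] | LICQ | used | $\mathcal O(\epsilon^{-3/2})$ | $\mathcal O(\epsilon^{-3/2})$ |
| Quadratic penalty [9] | $\alpha=0$ | used | $\tilde{\mathcal O}(\epsilon^{-2})$ | – |
| ICPD [16] | $\alpha=0$ | not used | $\mathcal O(\epsilon^{-3})$ | $\mathcal O(\epsilon^{-4.5})$ |
| ICSP | $0\le\alpha<1/2$ | not used | $\mathcal O(\epsilon^{-3/2})$ | $\mathcal O(\epsilon^{-3/2})$ |
| ICSP | $1/2\le\alpha<1$ | not used | $\mathcal O(\epsilon^{-(3+\bar\alpha)/2})$ | $\mathcal O(\epsilon^{-3/2-2\bar\alpha})$ |

Table 2: Iteration bounds of second-order methods for (1.1).

## 4 Lower complexity bounds

An *oracle call* at a point returns the exact values of $f$, $c$ and their first two derivatives. A randomized algorithm chooses each query point, and its output, as a measurable function of a random seed and the earlier answers. The proof uses only that an answer is determined by $f$ and $c$ near the query point, so any further local information would not help.

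We construct a hard function $F=S+h$ in which $S$ has bounded derivatives, while $h$ has size $\mathcal O(\epsilon)$ and third derivative of size $\mathcal O(\epsilon^{-\alpha})$. We place $S$ in the objective. We place $h$ in the constraints, where a small constraint gradient conceals its large third derivative.

In Sections 4.1–4.3 we fix $r\in\{1,2\}$ and $\alpha\in\{0\}\cup[1/2,1)$. We take $\epsilon$ sufficiently small, depending only on $\alpha$. The constants in $\mathcal O(\cdot)$ are absolute.

### 4.1 A chain with two scales

Fix a smooth even function $\psi:\mathbb R\to[0,1]$ that is nondecreasing on $[0,\infty)$, vanishes on $[-1,1]$, and equals 1 for $|a|\ge2$. Put

$$\chi(a):=1-\psi(a/2),\qquad\Phi(a):=\int_0^a\chi(b)\,db.$$

Then $\chi(a)=1$ and $\Phi(a)=a$ for $|a|\le2$. Also $\chi(a)=0$ for $|a|\ge4$, and $|\Phi|\le4$. Fix a smooth even convex function $\vartheta$ that vanishes on $[-1,1]$ and has $\vartheta(2)=1$. Following the designs of [5] for $r=1$ and [3] for $r=2$, define

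$$\omega(a,b):=\begin{cases}-\psi(a)\big(\Phi(b)+4\operatorname{sgn}a\big),&r=1,\\ -\frac12\vartheta(\Phi(a))\,\Phi(b)^2,&r=2.\end{cases}$$

The function $\omega$ and each of its derivatives are bounded, and $\omega(a,b)=0$ for $|a|\le1$. The partial derivative with respect to an argument vanishes when that argument has modulus at least 4. Differentiation gives

$$\partial_a^r\omega(a,b)\le0\ \text{ if }|a|\le2,\qquad\partial_b^r\omega(a,b)\le-1\ \text{ if }|a|\ge2\text{ and }|b|\le2.\tag{4.1}$$

Set $\tau:=10\epsilon^{1/r}$. Set $\ell:=\epsilon^{(1+\alpha)/2}$ if $r=1$, and $\ell:=\epsilon^{1/2+\alpha}$ if $r=2$. Then

$$\ell\le\sqrt\epsilon,\qquad\tau\ell^r=10\epsilon^{e_r(\alpha)},\qquad\tau\ell^{r-2}\le10,\qquad\tau\ell^{r-3}=10\epsilon^{-\alpha}.\tag{4.2}$$

We call a smooth function $F:\mathbb R^T\to\mathbb R$ a *chain* if it has the following two properties.

- **(C1)** For each $i$, $F(v)=F(v_1,\ldots,v_i,0,\ldots,0)$ whenever $|v_k|<\ell$ for all $k\ge i$.
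- **(C2)** $\partial_kF(v)=0$ whenever $|v_k|\ge4$.

We call $k$ a *witness* for $F$ at $v$ if $|\partial_kF(v)|\ge10\epsilon$, or if $r=2$ and $\partial_k^2F(v)\le-10\sqrt\epsilon$. By (C2), a witness for a chain satisfies $|v_k|\le4$.

**Lemma 4.1.** *There are $T\ge\epsilon^{-e_r(\alpha)}/10$ and chains $S,h:\mathbb R^T\to\mathbb R$, with $h\equiv0$ if $\alpha=0$, such that the following statements hold.*

*(i) The function $S$ and its derivatives of orders $1,2,3$ are $\mathcal O(1)$. Moreover, $h(0)=0$ and*

$$\|\nabla^ph\|=\mathcal O(\epsilon^{1-p/2})\quad(p=0,1,2),\qquad\|\nabla^3h\|=\mathcal O(\epsilon^{-\alpha}).\tag{4.3}$$

*(ii) The function $F:=S+h$ has a witness at every $v$ with $|v_T|<\ell$.*

*Proof.* **One block.** Let $A:=1$ if $\alpha=0$, and $A:=\epsilon$ otherwise. Put

$$K:=\lceil A/(\tau\ell^r)\rceil,\qquad\ell_i:=\max\{\ell,2^{i-K}\sqrt\epsilon\}\quad(0\le i\le K).$$

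Then $\tau K\ell^r\le2A$, $\ell_{i-1}\le\ell_i\le2\ell_{i-1}$ and $\ell_K=\sqrt\epsilon$. Also $\sum_{i=1}^K\ell_i^p\le K\ell^p+2\epsilon^{p/2}$ for $p\ge1$. For $v\in\mathbb R^K$ define

$$B(v):=\tau\sum_{i=1}^K\ell_i^r\,\omega\Big(\frac{v_{i-1}}{\ell_{i-1}},\frac{v_i}{\ell_i}\Big),\qquad v_0:=2\ell_0.$$

The properties of $\omega$ show that $B$ is a chain. The $p$th derivative of its $i$th summand is $\mathcal O(\tau\ell_i^{r-p})$. Summands whose indices have the same parity depend on disjoint sets of variables. Therefore

$$\|\nabla B\|^2=\mathcal O\Big(\tau^2\sum_{i=1}^K\ell_i^{2r-2}\Big)=\mathcal O(A\tau\ell^{r-2}+\epsilon^2),\qquad\|\nabla^pB\|=\mathcal O(\tau\ell^{r-p})\quad(p=2,3).$$

With (4.2), we obtain

$$|B|=\mathcal O(A),\quad\|\nabla B\|=\mathcal O(\sqrt A),\quad\|\nabla^2B\|=\mathcal O(1),\quad\|\nabla^3B\|=\mathcal O(\epsilon^{-\alpha}),\quad|\partial_KB|=\mathcal O(\epsilon).\tag{4.4}$$

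If $|v_K|<2\sqrt\epsilon$, let $i\ge1$ be the first index with $|v_i|<2\ell_i$. Then $|v_{i-1}|\ge2\ell_{i-1}$, and (4.1) gives

$$\partial_i^rB(v)\le-\tau.\tag{4.5}$$

For $\alpha=0$, the lemma now follows with $T=K$, $S=B$ and $h=0$.

**Joining the blocks.** Let $\alpha\ge1/2$, $N:=\lceil1/\epsilon\rceil$ and $T:=NK$. Then $T\ge1/(\tau\ell^r)$, as required. Write $v=(v^1,\ldots,v^N)$ with $v^j\in\mathbb R^K$, and let $y_j$ be the last coordinate of $v^j$. With $y_0:=2$, define

$$\pi_j:=\psi(y_{j-1})\prod_{i=j}^{N-1}(1-\psi(y_i)),\qquad h(v):=\sum_{j=1}^N\pi_jB(v^j)-B(0).$$

The weights $\pi_j$ are nonnegative and sum to one, so $h(0)=0$. The same is true of the weights when the numbers $\psi(y_i)$, $i\ge1$, are replaced by arbitrary numbers in $[0,1]$, and each weight is affine in each of these numbers.

Differentiating in $y_i$ thus produces a derivative of $\psi$ times the difference of two such weight vectors. Hence $\sum_j|\partial^I\pi_j|=\mathcal O(1)$ for every multi-index $I$ of order at most 3. A unit vector in $\mathbb R^N$ has $\ell_1$-norm at most $\sqrt N$. The Leibniz rule therefore gives

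$$\|\nabla^ph\|=\mathcal O\Big(\sum_{q=0}^pN^{q/2}\sup\|\nabla^{p-q}B\|\Big)\quad(p\le3).$$

Together with (4.4) and $\epsilon^{-1/2}\le\epsilon^{-\alpha}$, this proves (4.3). The same bounds give an absolute constant $M_0$ such that $|\partial h/\partial y_j|\le M_0\epsilon$ everywhere.

Define $S(v):=\sum_{j=1}^N\eta(y_j)$, where $\eta(0)=0$ and

$$\eta'(y):=-(M_0+10)\,\epsilon\,\psi(y/\sqrt\epsilon)\,\chi(y)\,(\operatorname{sgn}y)^{r-1}.$$

The functions $\eta$ and $\eta'$ are $\mathcal O(\epsilon)$, while $\eta''$ and $\eta'''$ are $\mathcal O(1)$. This proves (i). Note also that $\eta=0$ on $[-\sqrt\epsilon,\sqrt\epsilon]$ and $\eta^{(r)}\le0$ on $[-2,2]$.

Property (C2) is clear for $S$ and $h$. To check (C1), suppose that $|v_k|<\ell$ for all $k\ge i$, and set the coordinates after the $i$th to zero. This changes no $\eta(y_j)$ and no $\psi(y_j)$. If $\pi_j\ne0$, then $j=1$ or $|y_{j-1}|>1$, so block $j$ starts at an index at most $i$. Property (C1) for $B$ then shows that $B(v^j)$ is unchanged.

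**Witnesses.** Let $|y_N|<\ell$. If $2\sqrt\epsilon\le|y_j|\le2$ for some $j\ge1$, then $|\eta'(y_j)|=(M_0+10)\epsilon$. Hence $|\partial F/\partial y_j|\ge10\epsilon$, and we have a witness.

Otherwise every $j\ge1$ satisfies $|y_j|<2\sqrt\epsilon$ or $|y_j|>2$. Let $j\le N$ be the largest index such that $j=1$ or $|y_{j-1}|>2$. Then $|y_j|<2\sqrt\epsilon$, and $\pi_j=1$ near $v$. Thus $F=S+B(v^j)-B(0)$ near $v$. Take the coordinate of block $j$ provided by (4.5). The $r$th partial derivative of $S$ in this coordinate is either zero or $\eta^{(r)}(y_j)\le0$. So this coordinate is a witness. □

### 4.2 Random rotation

Let $R\ge2$, and put $\varpi(a):=\int_0^{a_+}\psi(b)\,db$. For $U=(u_1,\ldots,u_T)\in\mathbb R^{d\times T}$ and $x\in\mathbb R^d$, define

$$S_U(x):=\chi(\|x\|/R)\,S(U^Tx)+\varpi(\|x\|-R),\qquad h_U(x):=\chi(\|x\|/R)\,h(U^Tx),$$

and let $F_U:=S_U+h_U$.

**Lemma 4.2.** *One can choose $R$ and $d$ so that the following statements hold.*

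*(i) For every $U$ with orthonormal columns, $h_U(0)=0$ and $h_U$ satisfies (4.3). The derivatives of $S_U$ of orders $1,2,3$ are $\mathcal O(1)$, and $S_U(0)-\inf S_U=\mathcal O(1)$.*

*(ii) Let $U$ be uniformly distributed among matrices with orthonormal columns. Consider any randomized algorithm that makes at most $T-1$ local queries to $(S_U,h_U)$. With probability at least $9/10$, its output $x$ satisfies*

$$\|\nabla F_U(x)\|\ge9\epsilon,\qquad\text{or}\qquad r=2\ \text{ and }\ \lambda_{\min}(\nabla^2F_U(x))\le-9\sqrt\epsilon.\tag{4.6}$$

*Proof.* The derivatives of $\chi(\|x\|/R)$ of orders $1,2,3$ are $\mathcal O(1/R)$. Those of the nonnegative function $\varpi(\|x\|-R)$ are $\mathcal O(1)$. These bounds are uniform in $d$, so (i) follows from Lemma 4.1 when $R$ is large enough in terms of $\epsilon$.

We next show that, for large $R$, (4.6) holds whenever

$$\|x\|\ge R+2\qquad\text{or}\qquad|\langle u_T,x\rangle|<\ell.\tag{4.7}$$

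Put $v:=U^Tx$. If $\|x\|\ge R+2$, the derivative of $F_U$ in the direction $x/\|x\|$ is

$$1+\frac{\chi'(\|x\|/R)}RF(v)+\frac{\chi(\|x\|/R)}{\|x\|}\sum_{k=1}^Tv_k\,\partial_kF(v).$$

By (C2), the sum is bounded independently of $x$, $R$ and $d$. The derivative is therefore at least $1/2$ for large $R$, which gives (4.6).

Now suppose that $\|x\|<R+2$ and $|v_T|<\ell$. Then $\chi(\|\cdot\|/R)=1$ near $x$, and $F$ has a witness $k$ at $v$. Since $|\langle u_k,x\rangle|\le4$, the first two derivatives of $\varpi(\|x\|-R)$ along $u_k$ are $\mathcal O(1/R)$. Thus (4.6) holds for large $R$. We now fix $R$.

For (ii), fix the seed of the algorithm. We may assume that it makes exactly $T-1$ queries, and we regard the output as its $T$th point. Let $U_i$ be obtained from $U$ by replacing the columns after the $i$th with zero. Consider the simulated run in which query $i$ is answered using $(S_{U_i},h_{U_i})$. Its $i$th point $x^i$ is a function of $u_1,\ldots,u_{i-1}$.

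Given these vectors, each $u_k$ with $k\ge i$ is uniform on the unit sphere of a subspace of dimension greater than $d-T$. Markov's inequality applied to $\langle u_k,x^i\rangle^2$, followed by a union bound, gives

$$\mathbb P\big(\exists\,i\le k\le T:\ \|x^i\|\le4R\text{ and }|\langle u_k,x^i\rangle|\ge\ell\big)\le\frac{16R^2T^2}{\ell^2(d-T)}.$$

Choose $d$ so that this is at most $1/10$. Outside this event, $(S_U,h_U)$ and $(S_{U_i},h_{U_i})$ agree near $x^i$ for every $i$. This follows from the cutoff if $\|x^i\|>4R$, and from (C1) otherwise. By induction the true run coincides with the simulated one, and its output $x^T$ satisfies (4.7). Averaging over the seed completes the proof. □

### 4.3 Embedding into the constraints

**Lemma 4.3.** *Let $m=2$ if $1/2<\alpha<2/3$, and $m=1$ otherwise. For every $U$ with orthonormal columns there is a problem (1.1) in the variables $(x,z)\in\mathbb R^d\times\mathbb R^m$ with the following properties.*

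*(i) The values of $f$ and $c$ are functions of $(z,S_U(x),h_U(x))$, and these functions do not depend on $U$.*

*(ii) Assumptions 1 and 2 hold with absolute constants $L$ and $\Delta$, with $C=1$, $\nu=1/4$ and the exponent $\alpha$, and with the origin as a feasible starting point.*

*(iii) If $(x,z)$ is an $\epsilon$-FSP, then $\|\nabla F_U(x)\|\le2\epsilon$. If it is an $\epsilon$-SSP, then also $\nabla^2F_U(x)\succeq-5\sqrt\epsilon\,\mathbf I_d$.*

*Proof.* We write $h$ for $h_U$ and set

$$f(x,z):=S_U(x)+\Phi(z_1),\qquad t:=\epsilon^{1-\alpha}.$$

By Lemma 4.2, $f$ meets the requirements of Assumption 1. For small $\epsilon$ we have $t\le1/4$ and $|h|<t$. In each of the four cases below, (i) and $c(0,0)=0$ will be evident. We verify the rest of (ii), together with the following property.

**(P)** Near any point with $\|c\|\le\epsilon$, we have $|z_1|<2t$, and $c$ is a function of $z_1-h(x)$ alone. In Case 3 it is instead a function of $z_1-h(x)$ and $\mu_1z_2-z_1^2$, with $\mu_1$ defined there.

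**Case 1: $\alpha=0$.** Take $c(x,z):=z$. Since $h\equiv0$, both (ii) and (P) hold.

**Case 2: $2/3\le\alpha<1$.** Take

$$G(z):=\epsilon^\alpha z+\operatorname{sgn}(z)(|z|-2t)_+^3,\qquad c(x,z):=G(\Phi(z))-\epsilon^\alpha h(x).$$

By (4.3), $c$ satisfies the smoothness requirements with $L=\mathcal O(1)$. Note that $\epsilon^\alpha|h|<\epsilon$. If $|z|\ge2$, then $|c|\ge(3/2)^3-\epsilon>1$.

Let $|z|<2$, and put $\xi:=(|z|-2t)_+<2$. Young's inequality and $\alpha\ge2/3$ give $\epsilon^\alpha\xi\le\epsilon+\xi^3$. Hence $|c|\le3\epsilon+\epsilon^\alpha\xi+\xi^3\le4\epsilon+2\xi^3$, and

$$|c|^\alpha\le4\epsilon^\alpha+2\xi^{3\alpha}\le4\epsilon^\alpha+4\xi^2\le4\,\partial_zc.$$

This is (1.2). If $|c|\le\epsilon$, then $|G(z)|<2\epsilon=G(2t)$. So $|z|<2t$, and $c=\epsilon^\alpha(z-h(x))$ near the point. This is (P).

**Case 3: $1/2<\alpha<2/3$.** Put $\mu_1:=t^2/\sqrt\epsilon=\epsilon^{3/2-2\alpha}$ and $\mu_2:=\epsilon/t^2=\epsilon^{2\alpha-1}$. Then $\sqrt\epsilon\le t\le\mu_1\le1$ and $\mu_2\le1$. Define

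$$G(w):=\big(\mu_1w_2-w_1^2,\ \mu_2w_1^2+w_2^2\big).$$

We first verify (1.2) for $G$. Let $\delta:=\|G(w)\|\in(0,1]$. Then $|w_2|\le\sqrt\delta\le\delta^{1-\alpha}$. If $\delta\ge\epsilon$, then $w_1^2\le\delta+\mu_1\sqrt\delta\le2\delta^{2-2\alpha}$. If $\delta\le\epsilon$, then $w_1^2\le\delta/\mu_2\le\delta^{2-2\alpha}$. Thus $\|(w_1,2w_2)\|\le\sqrt6\,\delta^{1-\alpha}$. Furthermore,

$$\langle(w_1,2w_2),\nabla G(w)G(w)\rangle=2G_1(w)^2+(2\mu_2w_1^2+4w_2^2)\,G_2(w)\ge2\delta^2.$$

Consequently

$$\|\nabla G(w)G(w)\|\ge\tfrac12\|G(w)\|^{1+\alpha}\quad\text{whenever }\|G(w)\|\le1.\tag{4.8}$$

The same estimates show that $\|G(w)\|\le1$ implies $\|w\|_\infty<2$.

We now perturb $G$ by a change of variables. Set

$$\zeta:=\Big(\frac{z_1}t,\frac{z_2}{\sqrt\epsilon}\Big),\qquad\upsilon:=\frac{h(x)}t,\qquad\kappa:=\chi(\zeta_1)\chi(\zeta_2)\,\upsilon,$$

$$W(x,z):=\Big(t(\zeta_1-\kappa),\ \sqrt\epsilon\,(\zeta_2+\kappa^2-2\zeta_1\kappa)\Big).$$

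With $\Phi$ applied coordinatewise, define

$$c(x,z):=G(\Phi(z))+G(W(x,z))-G(z).\tag{4.9}$$

Because $\mu_1\sqrt\epsilon=t^2$ and $\mu_2t^2=\epsilon$, we have $G_1(W)=G_1(z)$ and

$$G_2(W)-G_2(z)=\epsilon\big[(\zeta_1-\kappa)^2+(\zeta_2+\kappa^2-2\zeta_1\kappa)^2-\|\zeta\|^2\big]=\epsilon^\alpha h(x)\,Q(\zeta,\upsilon).$$

Here $Q$ is a fixed smooth function that is polynomial in $\upsilon$ and vanishes for $\|\zeta\|_\infty\ge4$.

By (4.3) and $t\ge\sqrt\epsilon$, the $p$th derivatives of $\zeta$ and $\upsilon$ with respect to $(x,z)$ are $\mathcal O(\epsilon^{-p/2})$ for $1\le p\le3$. Since $|\upsilon|\le1$, the same bound holds for $Q(\zeta,\upsilon)$ for $0\le p\le3$. The $p$th derivative of $\epsilon^\alpha h$ is $\mathcal O(\epsilon^{(3-p)/2})$ for $0\le p\le3$, because $\alpha\ge1/2$. The Leibniz rule shows that the first three derivatives of $c$ are $\mathcal O(1)$.

If $\|z\|_\infty\ge2$, then $W=z$, so $\|c\|=\|G(\Phi(z))\|>1$. If $\|z\|_\infty<2$, then $c=G(W)$. Each component of $W-z$ is $h$ or $\sqrt\epsilon\,h/t$ times a fixed smooth function of $(\zeta,\upsilon)$ that vanishes for $\|\zeta\|_\infty\ge4$. Therefore

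$$\|W-z\|=\mathcal O(\epsilon),\qquad\|\partial W/\partial z-\mathbf I_m\|=\mathcal O(\sqrt\epsilon).$$

For small $\epsilon$ the singular values of $\partial W/\partial z$ are at least $1/2$. Considering only the $z$-components of $\nabla c\,c$, we deduce (1.2) with $\nu=1/4$ from (4.8).

If $\|c\|\le\epsilon$, then $|W_1|\le t$ and $|W_2|\le\sqrt\epsilon$, so $\|\zeta\|_\infty<2$. Near such a point $\kappa=\upsilon$, which gives

$$W_1=z_1-h(x),\qquad\mu_1W_2=\mu_1z_2-z_1^2+W_1^2.$$

This proves (P).

**Case 4: $\alpha=1/2$.** Here $t=\sqrt\epsilon$. We use (4.9) with scalar $z$ and

$$G(w):=w^2,\qquad\zeta:=z/t,\qquad\upsilon:=h(x)/t,\qquad\kappa:=\chi(\zeta)\upsilon,\qquad W:=t(\zeta-\kappa).$$

Inequality (4.8) holds because $|G'G|=2|G|^{3/2}$. Also $G(W)-G(z)=\epsilon[(\zeta-\kappa)^2-\zeta^2]$ has the form $\epsilon^\alpha hQ(\zeta,\upsilon)$, with $Q$ as described in Case 3. The rest of that argument applies with the second coordinate omitted, and gives (ii) and (P).

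**Proof of (iii).** Let $(x,z)$ be an $\epsilon$-FSP with multiplier $\lambda$, and let $u\in\mathbb R^d$ be a unit vector. Define a curve $\Gamma(\theta):=(x+\theta u,z(\theta))$ by

$$z_1(\theta):=z_1+h(x+\theta u)-h(x),\qquad z_2(\theta):=z_2+\frac{z_1(\theta)^2-z_1^2}{\mu_1},$$

where the second formula is used only in Case 3. By (P), $c$ is constant along $\Gamma$ for small $\theta$. Hence $\Gamma'(0)\in\mathrm{Null}(\nabla c^T)$.

By (4.3), $z_1'(0)=\mathcal O(\sqrt\epsilon)$ and $z_1''(0)=\mathcal O(1)$. In Case 3 we have $|z_1|<2t\le2\mu_1$ and $\epsilon\le\mu_1$, so $z_2'(0)=\mathcal O(\sqrt\epsilon)$ and $z_2''(0)=\mathcal O(1)$ as well. Thus $\|\Gamma'(0)\|\le2$ and $\|\Gamma''(0)\|=\mathcal O(1)$.

Put $\mathcal L:=f+\langle\lambda,c\rangle$. Since $\Phi(z_1)=z_1$ near the point,

$$\mathcal L(\Gamma(\theta))=F_U(x+\theta u)+\text{const}$$

for small $\theta$. Differentiating once gives $|\langle\nabla F_U(x),u\rangle|\le2\epsilon$. If (1.4) holds, differentiating twice gives

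$$u^T\nabla^2F_U(x)u=\Gamma'(0)^T\nabla^2\mathcal L\,\Gamma'(0)+\langle\nabla\mathcal L,\Gamma''(0)\rangle\ge-4\sqrt\epsilon-\mathcal O(\epsilon)\ge-5\sqrt\epsilon.$$

As $u$ was arbitrary, (iii) follows. □

### 4.4 The lower bound

**Theorem 4.1.** *There are absolute constants $L$ and $\Delta$ with the following property. Let $m\ge1$, $\alpha\in[0,1)$ and $r\in\{1,2\}$, and let $\epsilon>0$ be sufficiently small, depending only on $\alpha$. Then there are a dimension $n$ and a distribution over problems (1.1) with $m$ constraints such that the following statements hold.*

*(i) Every problem satisfies Assumptions 1 and 2 with these $L$ and $\Delta$, with $C=1$, $\nu=1/4$ and the exponent $\alpha$, and with the feasible starting point $\bar x_0=0$.*

*(ii) Every randomized algorithm that makes fewer than $\epsilon^{-e_r(\bar\alpha)}/10$ oracle calls returns an $\epsilon$-FSP (if $r=1$) or an $\epsilon$-SSP (if $r=2$) with probability at most $1/10$.*

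*Proof.* Apply Lemmas 4.1–4.3 with $\bar\alpha$ in place of $\alpha$, and draw $U$ uniformly. Lemma 4.3 uses two constraints only when $1/2<\bar\alpha<2/3$. By (1.3), this happens only if $m\ge2$. If necessary, append identically zero constraints, which change neither the assumptions nor the stationary points. Since $C=1$ and $\bar\alpha\le\alpha$, condition (1.2) with exponent $\bar\alpha$ implies it with exponent $\alpha$. This proves (i).

By Lemma 4.3(i), each oracle call can be answered from one local query to $(S_U,h_U)$. The algorithm makes at most $T-1$ calls. Lemma 4.2 shows that the $x$-component of its output satisfies (4.6) with probability at least $9/10$. By Lemma 4.3(iii), such an output is not a stationary point of the required kind. □

**Remark 4.1.** For $\bar\alpha=0$, the order $\epsilon^{-3/2}$ is that of the unconstrained lower bound in [5]. The cases with $\bar\alpha\ge1/2$ are new. In those cases $h$ is contained in $c$, so the theorem bounds the number of joint evaluations of $(f,c)$. It does not bound the number of evaluations of $f$ when $c$ is known completely.

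## 5 Subproblem solver

We now show how to satisfy Condition A without further evaluations of $f$ or $c$. Put $\Lambda:=60L^2\beta/\epsilon$.

**Algorithm 5.1 (Subproblem solver)**

Start from $s:=0$ and repeat the following.

1. If $\|\nabla q_k(s)\|>\epsilon/2$, replace $s$ by $s-\nabla q_k(s)/\Lambda$.
2. Otherwise, if $r=2$ and $\lambda_{\min}(M_k(s))<-\sqrt\epsilon/2$, choose a unit vector $u$ with $u^TM_k(s)u\le-\sqrt\epsilon/2$ and $\langle\nabla q_k(s),u\rangle\le0$. Replace $s$ by $s+\sqrt\epsilon\,u/\Lambda$.
3. Otherwise return $s_k:=s$.

**Lemma 5.1.** *Under Assumption 1 and Condition B, each update in Step 1 decreases $q_k$ by at least $\epsilon^2/(8\Lambda)$. Each update in Step 2 decreases $q_k$ by at least $\epsilon^{3/2}/(12\Lambda^2)$. The solver terminates, and its output satisfies Condition A.*

*Proof.* Suppose that $\rho_k\le1$. Then $\|g_k\|\le2L\beta$ and $\|H_k\|\le2L\beta$. Any $s$ with $q_k(s)\le q_k(0)$ satisfies

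$$5L\beta\|s\|^3\le3L\beta\big(\|s\|+\tfrac12\|s\|^2\big),$$

and hence $\|s\|\le1$. Since $\rho_1=\rho\le1$, induction on $k$ shows that $\rho_k\le1$ throughout the stage.

For $\|s\|\le1$ we have

$$\|\nabla\tilde c_k(s)\|\le2L,\qquad\|\nabla q_k(s)\|\le21L\beta\le\Lambda,\qquad\|M_k(s)\|\le37L^2\beta/\epsilon.$$

Let $\|d\|\le1$. Then $\tilde c_k(s+d)-\tilde c_k(s)=\nabla\tilde c_k(s)^Td+w$, where $w_i=\frac12d^T\nabla^2c_i(x_k)d$ and $\|w\|\le\frac L2\|d\|^2$. By (2.1),

$$\beta\Psi(\tilde c_k(s+d))\le\beta\Psi(\tilde c_k(s))+\langle\lambda_k(s),\nabla\tilde c_k(s)^Td+w\rangle+\frac\beta{2\epsilon}\|\nabla\tilde c_k(s)^Td\|^2+\frac{9L^2\beta}{8\epsilon}\|d\|^3.$$

The Hessian of $\|s\|^3/6$ is at most $\|s\|\mathbf I_n$, so

$$\tfrac16\|s+d\|^3\le\tfrac16\|s\|^3+\tfrac12\|s\|\langle s,d\rangle+\tfrac12\|s\|\|d\|^2+\tfrac16\|d\|^3.$$

Combining these estimates, we obtain

$$q_k(s+d)-q_k(s)\le\langle\nabla q_k(s),d\rangle+\frac12d^TM_k(s)d+\frac\Lambda6\|d\|^3\le\langle\nabla q_k(s),d\rangle+\frac\Lambda2\|d\|^2.$$

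Both updates have length at most one. The last bound gives the stated decrease in Step 1. The middle bound gives a decrease of at least $(\frac14-\frac16)\epsilon^{3/2}/\Lambda^2$ in Step 2. All inner iterates therefore satisfy $q_k(s)\le q_k(0)$, and so remain in the unit ball. As $q_k$ is bounded there, the solver terminates, and its tests ensure Condition A. □

**Theorem 5.1.** *Under the hypotheses of Theorem 3.1, suppose that ICSP uses Algorithm 5.1. The total number of solver updates over the whole run is $\mathcal O(\epsilon^{-3-\bar\alpha})$ if $r=1$, and $\mathcal O(\epsilon^{-7/2-2\bar\alpha})$ if $r=2$.*

*Proof.* By (3.5) and Theorem 3.1, the model decreases in stage $j$ sum to at most $\Delta_j=\mathcal O(1)$. By Lemma 5.1, the stage makes $\mathcal O(\beta_j\epsilon^{-3})$ updates in Step 1. If $r=2$, it also makes $\mathcal O(\beta_j^2\epsilon^{-7/2})$ updates in Step 2. Sum over the stages and use $\beta_J=\mathcal O(\epsilon^{-\bar\alpha})$. □

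For $\alpha=0$, these counts are of no larger order than the numbers $\mathcal O(\epsilon^{-3})$ and $\mathcal O(\epsilon^{-4.5})$ of cubic subproblems in [16, Theorem 3.2]. Each of our updates needs only a gradient of the model and at most one eigenvector computation.

## 6 Conclusion

Under Assumptions 1 and 2, the dimension-free evaluation complexity of (1.1) is $\Theta(\epsilon^{-(3+\bar\alpha)/2})$ for first-order points and $\Theta(\epsilon^{-3/2-2\bar\alpha})$ for second-order points. A single method attains these orders for all $\alpha\in[0,1)$ without knowing $\alpha$, without objective values, and with inexact derivatives of the objective. The unconstrained order $\epsilon^{-3/2}$ is attainable exactly when $\alpha<1/2$. Our lower bounds concern oracle calls in high dimension. We do not claim that the number of solver updates in Theorem 5.1 is optimal.
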